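\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\D}{\mathcal D}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Nonnegative polynomial approximations of the matrix exponential and the largest explicit time step for the heat equation with variable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the one-dimensional heat equation with a constant coefficient, an explicit method using $s$ matrix--vector products can preserve the maximum principle with a mesh ratio of order $s^2$. We study the largest such ratio for explicit Runge--Kutta methods that must work for the standard finite difference matrices of all diffusion coefficients with contrast at most $\kappa$. Quadratic growth is impossible for every $\kappa>1$. In one dimension the optimum is $s^{1+\Theta(1/\sqrt{\ell})}$ up to constant factors, where $\ell=\log(2+\min\{s,\kappa\})$. Without a contrast bound it is therefore $s\exp(\Theta(\sqrt{\log s}))$. In two or more dimensions the optimum without a contrast bound is of order $s$, as for repeated Euler steps. For every finite contrast and every dimension, a power of $s$ greater than one is attainable. The upper bounds apply to methods of any order. The lower bounds come from first-order methods and cover periodic and Neumann conditions, and in one dimension also Dirichlet conditions.
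\end{abstract}

\section{Introduction}

Explicit methods for linear parabolic equations replace a matrix exponential by a polynomial. If $A$ is symmetric, negative semidefinite and of bounded norm, a degree of order $\sqrt\mu$ suffices to approximate $\exp(\mu A)$ to fixed accuracy \cite{HL}. Stabilized Runge--Kutta methods, also called super-time-stepping methods, owe their efficiency to this square root \cite{Verwer}. We ask how much of the gain survives when the maximum principle is required.

Consider the heat equation $u_t=\nabla\cdot(a(x)\nabla u)$, scaled so that $0\le a\le1$. The method of lines gives $U'=(\Delta x)^{-2}AU$, where
\begin{equation}\label{A}
(AU)(x)=\sum_{y\sim x}a_{xy}\big(U(y)-U(x)\big),\qquad x\in\Z^d,\quad a_{xy}=a_{yx},
\end{equation}
and the sum runs over nearest neighbours. For $1\le\kappa\le\infty$, let $\cA_d(\kappa)$ be the set of matrices \eqref{A} whose conductances satisfy $1/\kappa\le a_{xy}\le1$. One step of a consistent explicit $s$-stage Runge--Kutta method is $U\mapsto p(A)U$, where
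\[
\deg p\le s,\qquad p(0)=1,\qquad p'(0)=\mu:=\Delta t/(\Delta x)^2 .
\]
Every such real polynomial comes from a method. The rows of $p(A)$ sum to one, so the maximum principle holds exactly when $p(A)\ge0$ entrywise. The largest permitted mesh ratio is thus
\[
\mu_d(s,\kappa)=\sup\{p'(0):\ \deg p\le s,\ p(0)=1,\ p(A)\ge0\text{ for all }A\in\cA_d(\kappa)\}.
\]
Repeated Euler steps give $\mu_d(s,\kappa)\ge s/(2d)$.

Much more is possible for the Toeplitz matrix $T=\mathrm{tridiag}(1,-2,1)$. Tatari and Hamadi \cite{TH}, starting from the Bessel function formula of Strang and MacNamara \cite{SM}, truncate $\exp(\mu T)$ to a band and obtain an explicit method that is stable in the maximum norm for every $\mu$. Away from the boundary, their matrix of bandwidth $s$ is the nonnegative polynomial matrix
\[
e^{-2\mu}\Big(I_0(2\mu)I+2\sum_{k=1}^sI_k(2\mu)\,C_k(I+T/2)\Big),
\]
with modified Bessel functions $I_k$ and Chebyshev polynomials $C_k$. It is accurate once $s$ is a large multiple of $\sqrt\mu$. It is natural to substitute a matrix with variable coefficients into this or a similar polynomial.

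The Runge--Kutta--Legendre methods of Meyer, Balsara and Aslam \cite{MBA} and their Gegenbauer relatives \cite{OS,SSMA} were designed to combine $\mu\asymp s^2$ with monotonicity, and they are used for variable coefficients. Tan, Aslam and Bertozzi \cite{TAB1,TAB2} proved their maximum principle for a constant coefficient in one dimension, with periodic or Neumann conditions. At the other extreme, the theory of absolute monotonicity \cite{BC,Spijker,Kr} shows that Euler steps are optimal if all Markov generators with bounded rates are allowed. Its extremal example is upwind advection, which is not of the form \eqref{A}. For $\kappa>1$ we know of no earlier bounds on the growth of $\mu_d(s,\kappa)$ other than the orders $s$ and $s^2$. We prove the following.

\begin{thm}\label{main}
The following bounds hold for all $s\ge1$.
\begin{enumerate}
\item[(i)] There are absolute constants $c,C>0$ such that, for $1\le\kappa\le\infty$ and $\ell=\log(2+\min\{s,\kappa\})$,
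\[
c\,s^{1+c/\sqrt\ell}\le\mu_1(s,\kappa)\le C\,s^{1+C/\sqrt\ell}.
\]
In particular, $\mu_1(s,\infty)=s\exp(\Theta(\sqrt{\log s}))$ as $s\to\infty$.
\item[(ii)] For $d\ge1$ and $1<\kappa<\infty$ there are $\delta,c,C>0$, depending on $d$ and $\kappa$, such that
\[
c\,s^{1+\delta}\le\mu_d(s,\kappa)\le C\,s^{2-\delta}.
\]
\item[(iii)] For each $\delta\in(0,1)$ there are $\kappa>1$ and $c>0$ such that $\mu_1(s,\kappa)\ge c\,s^{1+\delta}$.
\item[(iv)] For $d\ge2$ we have $s/(2d)\le\mu_d(s,\infty)\le Cs$ with an absolute constant $C$.
\end{enumerate}
\end{thm}

Hence no family of methods with quadratically growing steps preserves the maximum principle on $\cA_d(\kappa)$, however close $\kappa>1$ is to one. For tridiagonal matrices, the attainable exponent falls from $2$ to $1$ as the contrast grows, and its excess over $1$ decays like $1/\sqrt{\log\kappa}$.

The paper is arranged as follows. Section \ref{s:eig} proves the eigenvalue inequality responsible for $\sqrt\ell$. Section \ref{s:up} contains the upper bounds and a consequence for approximations of $\exp(\mu A)$. The methods for one dimension are constructed in Section \ref{s:one}, and those for any dimension in Section \ref{s:multi}. Section \ref{s:end} concludes.

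\subsubsection*{Notations}
Inequalities between matrices are entrywise, and $|x-y|$ is the graph distance on $\Z^d$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

We work on the infinite grid. The entries of $p(A)$ depend only on nearby conductances, so the upper bounds also apply on large boxes with any boundary condition. The lower bounds pass to boxes with periodic or Neumann conditions by periodic or even extension. Finally, take conductances and vectors that do not depend on the last coordinate. This shows that a polynomial that is nonnegative on $\cA_{d+1}(\kappa)$ is nonnegative on $\cA_d(\kappa)$, so $\mu_{d+1}\le\mu_d$.

\section{Eigenvalue estimates for tridiagonal diffusion matrices}\label{s:eig}

In this section we compare two spectral sums. The \emph{path matrix} with conductances $a_1,\dots,a_{m-1}>0$ is the symmetric tridiagonal $m\times m$ matrix $L$ with
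\[
v^TLv=\sum_ja_j(v_{j+1}-v_j)^2 .
\]
Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$ be its eigenvalues. For $w>0$ and $k=1,2$, put
\[
S_k(w)=S_k(w;L)=\sum_{i=1}^m\Big(\frac{w}{w+\lambda_i}\Big)^k,\qquad Y_k(L)=\sum_{i=2}^m\lambda_i^{-k}.
\]
Deleting an edge subtracts a positive semidefinite matrix of rank one. Interlacing gives the \emph{cutting rule}: deleting an edge increases each of $S_1(w)$, $S_2(w)$ and the number of eigenvalues below $w$ by an amount in $[0,1]$.

Write $L=D^T\mathrm{diag}(a_j)D$ with the difference matrix $D$. Inverting $DD^T=\mathrm{tridiag}(-1,2,-1)$ shows that $\lambda_2^{-1},\dots,\lambda_m^{-1}$ are the eigenvalues of the symmetric matrix
\begin{equation}\label{green}
G_{jk}=\frac{j(m-k)}{m\sqrt{a_ja_k}}\quad(1\le j\le k<m).\qquad\text{In particular,}\quad Y_1=\sum_{j=1}^{m-1}\frac{j(m-j)}{m\,a_j}.
\end{equation}

\begin{thm}\label{trace}
Suppose $\max a_j\le\kappa\min a_j$, and let $\ell=\log(2+\min\{m,\kappa\})$. Then
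\[
S_1(w)\le C\sqrt\ell\,S_2(w)\qquad\text{for all }w>0.
\]
\begin{proof}
We first show that
\begin{equation}\label{Y}
Y_1^2\le C\ell\,Y_2 .
\end{equation}
Assume $m\ge2$. Group the indices $j\le m/2$ according to $2^i\le j<2^{i+1}$, and the indices $j>m/2$ according to $2^i\le m-j<2^{i+1}$. For $j\le k$ in one group,
\[
\frac{G_{jk}^2}{G_{jj}G_{kk}}=\frac{j(m-k)}{k(m-j)}\ge\frac14 .
\]
Thus $Y_2\ge\frac14\sum_{\text{groups}}(\sum_jG_{jj})^2$. The indices with $\min\{j,m-j\}\le J:=m/(6\sqrt\kappa)$ contribute at most $2J^2/\min a_j\le m^2/(18\max a_j)$ to $Y_1$, whereas $Y_1\ge m^2/(8\max a_j)$. The remaining indices therefore carry at least half of $Y_1$. They meet at most $C\ell$ groups, and the Cauchy--Schwarz inequality gives \eqref{Y}.

Now divide the path, from left to right, into segments $B_1,\dots,B_M$. Each segment starts as a single site and is extended as long as its own path matrix has $\lambda_2\ge w$. For $b<M$, the segment $B_b$ together with the next site has two eigenvalues below $w$. The $\lfloor M/2\rfloor$ enlarged segments with odd $b<M$ are disjoint. Cut them out. If $e$ edges are deleted, the $e+1$ pieces have at least $e+1+\lfloor M/2\rfloor$ eigenvalues below $w$. By the cutting rule, $L$ has at least $M/2$ of them. Hence $S_2(w)\ge M/8$.

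Cutting instead into $B_1,\dots,B_M$ gives
\[
S_2(w)\ge\sum_b\big(S_2(w;B_b)-1\big)\ge\frac14\sum_bw^2Y_2(B_b).
\]
By the same cuts and \eqref{Y},
\[
S_1(w)\le\sum_b\big(1+wY_1(B_b)\big)\le C\sqrt\ell\sum_b\big(1+w^2Y_2(B_b)\big)\le C\sqrt\ell\,S_2(w).\qedhere
\]
\end{proof}
\end{thm}

The matrices in the next lemma will show that the factor $\sqrt\ell$ is necessary.

\begin{lem}\label{hardy}
Let $m\ge2$ and $a_j=\max\{j^2/m^2,1/\kappa\}$. Then $\lambda_2\ge1/(4m^2)$ and $Y_1\ge c\,m^2\log(2+\min\{m,\kappa\})$.
\begin{proof}
For $v$ of mean zero, the dual Hardy inequality \cite[Theorem 331]{HLP} gives
\[
\|v\|_2^2\le\sum_j(v_j-v_m)^2\le4\sum_jj^2(v_{j+1}-v_j)^2\le4m^2\,v^TLv .
\]
By \eqref{green}, $Y_1\ge m^2/8$. The terms with $m/\sqrt\kappa\le j\le m/2$ are at least $m^2/(2j)$, so also $Y_1\ge\frac12m^2\log(\frac14\min\{m,\sqrt\kappa\})$. The two bounds together give the claim.
\end{proof}
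\end{lem}

\section{Upper bounds for the time step}\label{s:up}

In this section we turn the condition $p(A)\ge0$ into a differential inequality for $p$ on the positive real axis, that is, outside the spectrum of $A$.

\subsection{A convexity property}
Let $X\subset\Z^d$ be a set with no edge of positive conductance leading out of it. Suppose that $X$ and its conductances are invariant under a translation $x\mapsto x+e$ with finitely many orbits in $X$. We call a smooth function $\psi$ on $(0,\infty)$ with $\psi'>0$ a \emph{Floquet exponent} of $A$ if, for each $w>0$, there is a function $h_w>0$ on $X$ with
\[
Ah_w=wh_w,\qquad h_w(x+e)=\exp(\psi(w))\,h_w(x).
\]
Set $\varepsilon_\psi(w)=-w\psi''(w)/\psi'(w)$. For $T$ we have $w=2\cosh\psi-2$ and $\varepsilon_\psi(w)=(2+w)/(4+w)<1$.

The next lemma is a form of Kingman's convexity theorem \cite{Kingman}.

\begin{lem}\label{convex}
If $p(0)=1$ and $p(A)\ge0$, then $p>0$ on $(0,\infty)$ and $\log p(w)$ is a convex function of $\psi(w)$.
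\begin{proof}
The matrix $p(A)$ is stochastic and $p(A)h_w=p(w)h_w$, so $p(w)>0$. Suppose $\psi(w)=(1-t)\psi(w_0)+t\psi(w_1)$ with $0<t<1$, and put $h=h_{w_0}^{1-t}h_{w_1}^t$. The ratio $h_w/h$ takes finitely many values. Scale $h_w$ so that $h_w\le h$, with equality at some $x$. By H\"older's inequality,
\[
p(w)h_w(x)\le(p(A)h)(x)\le p(w_0)^{1-t}p(w_1)^th_w(x).\qedhere
\]
\end{proof}
\end{lem}

We may use a different matrix at each value of $w$.

\begin{lem}\label{master}
Let $\deg p\le s$, $p(0)=1$, $p(T)\ge0$ and $\mu=p'(0)\ge1$. Then $\mu\le s^2/2$. Let $\varepsilon\ge0$ be piecewise continuous. Suppose that for each $w\in(0,2]$ some $A$ with $p(A)\ge0$ has a Floquet exponent with $\varepsilon_\psi(w)\le\varepsilon(w)$. Then
\begin{equation}\label{masterbound}
\mu\le4s\exp\Big(\int_{1/\mu}^2\varepsilon(w)\frac{dw}w\Big).
\end{equation}
\begin{proof}
Let $c_k\ge0$ be the diagonals of $p(T)$. For $w=2\cosh\theta-2$ we have
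\[
p(w)=\sum_{|k|\le s}c_k\cosh k\theta,\qquad\sum c_k=1,\qquad\sum k^2c_k=2\mu .
\]
This gives $\mu\le s^2/2$. It also shows that
\[
f(w):=\frac{wp'(w)}{p(w)}=\tanh(\theta/2)\,\partial_\theta\log p
\]
lies in $(0,s]$. At $\theta_0=\mu^{-1/2}$ we have $w_0\in[1/\mu,2/\mu]$ and $p(w_0)\ge2$. Convexity in $\theta$ gives $f(w_0)\ge\theta_0^{-1}\tanh(\theta_0/2)\log2>1/4$.

By Lemma \ref{convex}, $f/(w\psi')$ is nondecreasing for each of the exponents $\psi$. Therefore $wf'(w)/f(w)\ge1-\varepsilon(w)$ on $(0,2]$. Integrating from $w_0$ to $2$ and using $f(2)\le s$ proves \eqref{masterbound}.
\end{proof}
\end{lem}

In the three proofs below we may assume $\mu\ge1$.

\subsection{Tridiagonal matrices}
Let the conductances $a_j>0$ on $\Z$ have period $m$. With $q_j=a_j(h_{j+1}-h_j)$, the equation $Ah=wh$ reads
\begin{equation}\label{transfer}
\begin{pmatrix}h_{j+1}\\q_j\end{pmatrix}=
\begin{pmatrix}1&1/a_j\\0&1\end{pmatrix}
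\begin{pmatrix}1&0\\w&1\end{pmatrix}
\begin{pmatrix}h_j\\q_{j-1}\end{pmatrix}.
\end{equation}
The product $M(w)$ over $j=1,\dots,m$ has determinant one and, for $w>0$, positive entries. Its trace is a nonconstant polynomial with nonnegative coefficients and constant term $2$. The Perron vector of $M(w)$ therefore yields a Floquet exponent, given by $2\cosh\psi=\operatorname{tr}M$.

Let $L^{(n)}$ be the path matrix on the sites $1,\dots,nm$, and let $L=L^{(1)}$. Then $\det(w+L^{(n)})$ is a constant multiple of $(M^n)_{21}=M_{21}\sinh(n\psi)/\sinh\psi$. Logarithmic differentiation gives
\[
n^{-1}S_1(w;L^{(n)})\to w\psi'(w),\qquad n^{-1}S_2(w;L^{(n)})\to-w^2\psi''(w).
\]
Cut $L^{(n)}$ into $n$ copies of $L$. For $m\ge2$ the cutting rule yields
\begin{equation}\label{ratio}
\varepsilon_\psi(w)\le\frac{S_2(w;L)}{S_1(w;L)-1}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}(i)]
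Put $\ell_w=\log(2+\min\{\kappa,1/w\})$. We claim that Lemma \ref{master} applies with $\varepsilon(w)=C/\sqrt{\ell_w}$. The matrix $T$ deals with all $w$ above any fixed small constant.

For small $w$, take $m=\lceil w^{-1/2}\ell_w^{-1/4}\rceil\ge w^{-1/4}$. Repeat the conductances of Lemma \ref{hardy} periodically, with $a_m=1$. Then $x=wm^2$ lies between $\ell_w^{-1/2}$ and $4\ell_w^{-1/2}$, and $w/\lambda_i\le4x\le16$ for $i\ge2$. Consequently,
\[
S_1-1\ge wY_1/17\ge c\,x\ell_w\ge c\sqrt{\ell_w},\qquad S_2\le1+4x(S_1-1).
\]
The claim follows from \eqref{ratio}. As $\mu\le s^2$, the integral in \eqref{masterbound} is at most
\[
C\int_{s^{-2}}^2\Big(\frac1{\sqrt{\log(2+\kappa)}}+\frac1{\sqrt{\log(2+1/w)}}\Big)\frac{dw}w\le C+\frac{C\log s}{\sqrt\ell}.\qedhere
\]
\end{proof}

To exclude quadratic growth at small contrast, any smooth nonconstant periodic coefficient will do.

\begin{proof}[Proof of the upper bound in Theorem \ref{main}(ii)]
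It suffices to take $d=1$. Fix a smooth nonconstant $1$-periodic function $a$ with values in $[1/\kappa,1]$. Let $\psi_m$ be the exponent for $a_j=a(j/m)$.

For $w=v/m^2$, the recursion \eqref{transfer} in the variables $(h,mq)$ is a consistent one-step scheme for $(ah')'=vh$. The traces therefore converge, locally uniformly for complex $v$, to the trace $\Delta(v)$ of the monodromy matrix of this equation. Picard iteration shows that $\Delta$ has nonnegative Taylor coefficients and that $\Delta(v)=2+v\int_0^1a^{-1}+O(v^2)$. Define $\Psi>0$ by $2\cosh\Psi=\Delta$. Then $\psi_m(v/m^2)\to\Psi(v)$ with all derivatives, locally uniformly for $v>0$.

Put $\tau=\int_0^1a^{-1/2}$ and $\beta(z)=\Psi(z^2)-\tau z$. By the strict Cauchy--Schwarz inequality, $\tau<(\int_0^1a^{-1})^{1/2}$. Hence $\beta(z)>0$ for small $z>0$.

For large $z$ we use Liouville's substitution $y=\int_0^xa^{-1/2}$, $k=a^{1/4}h$. It gives $k''=(z^2+V)k$, with $V$ bounded and $\tau$-periodic. For the positive growing Floquet solution, $R=k'/k$ is periodic, has integral $\Psi(z^2)>0$ over a period, and satisfies $R'+R^2=z^2+V$. It has no zero, since $R'$ would be positive at every zero. Evaluation at its extrema gives $R=z+O(1/z)$. Thus $\beta(z)\to0$ as $z\to\infty$.

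It follows that $\beta$ is not concave, so $\beta''(z)=2\Psi'(z^2)+4z^2\Psi''(z^2)>0$ somewhere. Hence there are $\gamma\in(0,1/4)$ and $0<v_1<v_2$ such that, for all large $m$,
\[
\varepsilon_{\psi_m}(w)\le\tfrac12-\gamma\qquad\text{for }w\in[v_1/m^2,v_2/m^2].
\]
These intervals cover all sufficiently small $w>0$. Using $T$ for the other $w$, Lemma \ref{master} gives $\mu\le C_\kappa s\mu^{1/2-\gamma}$. Therefore $\mu\le C_\kappa s^{2/(1+2\gamma)}$.
\end{proof}

\begin{exa}
A particular method can fail with very few stages. The three-stage first-order Legendre method at its largest stable step has $p(A)=\frac12(5B^3-3B)$, where $B=I+A/2$. Take conductance $1$ on the edge $\{0,1\}$ and $3/5$ elsewhere. Then $B_{01}=1/2$ and $(B^3)_{01}=11/40$, so $p(A)_{01}=-1/16$.
\end{exa}

\subsection{Two and more dimensions}
A second dimension leaves room for side branches, which make the integral in \eqref{masterbound} converge.

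\begin{proof}[Proof of Theorem \ref{main}(iv)]
Only the upper bound for $d=2$ is needed. Let $X=\Z\times\{1,\dots,m\}$ with $m\ge2$. Give conductance $1$ to the horizontal edges of the first row. In each column, use the path matrix $L$ with $a_1=m^{-2}$ and $a_2=\dots=a_{m-1}=1$. All other conductances are zero.

Let $v=(w+L)^{-1}e_1>0$, where $e_1$ is the first unit vector. By the spectral theorem,
\[
g(w):=v_1=\sum_i\frac{\nu_i}{w+\lambda_i},\qquad\nu_i\ge0,\quad\sum\nu_i=1,\quad\nu_1=\frac1m,\quad\sum\nu_i\lambda_i=\frac1{m^2}.
\]
The function $h_w(x,j)=e^{\psi x}v_j$ satisfies $Ah_w=wh_w$ when $2\cosh\psi-2=1/g(w)$. Since $\log(2\cosh\psi-2)$ is increasing and concave for $\psi>0$, the exponent $\psi$ is an increasing convex function of $-\log g$. With $x_i=w/(w+\lambda_i)$, this gives
\[
\varepsilon_\psi(w)\le\frac{wg''}{|g'|}=\frac{2\sum\nu_ix_i^3}{\sum\nu_ix_i^2}\le\frac{2}{m\sum\nu_ix_i^2}+\frac{2w}{\lambda_2}.
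\]
Jensen's inequality gives $\sum\nu_ix_i^2\ge w^2/(w+m^{-2})^2$, and \eqref{green} gives $1/\lambda_2\le Y_1\le2m^2$. For $w<1$, choose $m=\lceil w^{-3/7}\rceil$. Then
\[
\varepsilon_\psi(w)\le\frac2m\Big(1+\frac1{wm^2}\Big)^2+4wm^2\le24w^{1/7}.
\]
For $1\le w\le2$ we use $T$. Lemma \ref{master} with $\varepsilon(w)=24w^{1/7}$ gives $\mu\le Cs$.
\end{proof}

The upper bounds also restrict approximations of the exponential that satisfy no consistency condition.

\begin{cor}
Let $\mu\ge1$, and let $p$ be a real polynomial of degree at most $s$ with $|p(z)-e^{\mu z}|\le1/4$ on $[-4,0]$. If $p(A)\ge0$ for all $A\in\cA_d(\kappa)$, then $\mu\le8\mu_d(s,\kappa)$. For $d\ge2$ and $\kappa=\infty$, the degree is therefore at least $c\mu$.
\begin{proof}
We have $p(2\cos\theta-2)=\sum c_k\cos k\theta$ with $c_k\ge0$. The inequality $1-\cos k\theta\le k^2(1-\cos\theta)$ gives $p(0)-p(-\lambda)\le\lambda p'(0)$ for $0\le\lambda\le4$. At $\lambda=2/\mu$ the left side exceeds $1/3$. Since $3/4\le p(0)\le5/4$, the derivative of $p/p(0)$ at zero is at least $\mu/8$.
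\end{proof}
\end{cor}

\section{Explicit methods for the one-dimensional heat equation}\label{s:one}

In this section we prove the lower bounds in Theorem \ref{main}(i) and (iii). For $0<\delta<1$, $\alpha=1+\delta$, $0<\omega\le1/8$ and an integer $N\ge1$, define
\begin{equation}\label{gen}
\sum_{s\ge0}q_s(z)\zeta^s=\frac{(1-\zeta)^{-N}}{(1-\zeta)^\alpha-\omega\zeta z/4},
\qquad\text{that is,}\qquad
q_s(z)=\sum_{k=0}^s\binom{s+N+(k+1)\delta}{s-k}\Big(\frac{\omega z}4\Big)^k .
\end{equation}
The method is $U\mapsto p_s(A)U$ with $p_s=q_s/q_s(0)$. Its mesh ratio is
\begin{equation}\label{step}
p_s'(0)=\frac{\omega s}4\cdot\frac{\Gamma(s+N+\alpha+\delta)}{\Gamma(s+N+\alpha)}\cdot\frac{\Gamma(N+\alpha)}{\Gamma(N+2\alpha)}\ge c_N\,\omega\,s^{1+\delta}.
\end{equation}

The $q_s$ are repeated partial sums of an explicit convolution quadrature \cite{Lubich} for the diffusion-wave equation $\partial_t^\alpha U=AU$. On the real line with a constant coefficient, that equation has a nonnegative fundamental solution \cite{SW}. Here the fractional order only serves to generate polynomials for the ordinary heat equation.

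\begin{thm}\label{oned}
Let $A$ be a finite symmetric tridiagonal matrix with spectrum in $[-4,0]$ and off-diagonal entries $a_j\in(0,1]$. Suppose that all rows, except possibly the first and the last, sum to zero.
\begin{enumerate}
\item[(a)] There are absolute constants $N$ and $c_0\in(0,1/6]$ such that $q_s(A)\ge0$ whenever $\omega=1/8$, $\max a_j\le\kappa\min a_j$ and $\delta\le c_0/\sqrt{\log(2+\min\{s,\kappa\})}$.
\item[(b)] For every $\delta\in(0,1)$ there are $\omega$, $N$ and $\kappa>1$, depending only on $\delta$, such that $q_s(A)\ge0$ for all $s$ whenever all $a_j\ge1/\kappa$.
\end{enumerate}
\end{thm}

Dirichlet and Neumann conditions are both included. Part (a) also applies to $tA$ for $0<t<1$, and so covers all smaller time steps.

\subsection{Scalar estimates}
For $\zeta=re^{i\theta}$ in the open unit disc and $0\le\lambda\le\omega$, write
\begin{gather*}
u=1-r,\qquad\rho=|1-\zeta|,\qquad W=\rho^\alpha,\qquad\sigma=1-u^2/\rho^2,\qquad\D=\zeta\,d/d\zeta,\\
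g_\lambda(\zeta)=(1-\zeta)^\alpha+\lambda\zeta,\qquad\chi(\lambda)=\log\frac{|g_\lambda(\zeta)|}{g_\lambda(r)}.
\end{gather*}
We need a constant $\gamma>0$ such that, for all these $\zeta$ and $\lambda$,
\begin{equation}\label{sector}
\gamma(W+\lambda)\le|g_\lambda(\zeta)|\le W+\lambda .
\end{equation}
This is clear if $W\ge2\lambda$. Otherwise $\rho<\sqrt{2\omega}\le1/2$. Then $r>1/2$, and the two terms of $g_\lambda$ make an angle of at most $\alpha\pi/2+\arcsin\sqrt{2\omega}$. For $\delta\le1/6$ and $\omega=1/8$ this angle is at most $3\pi/4$, so \eqref{sector} holds with an absolute $\gamma$. For any $\delta<1$ it holds for all sufficiently small $\omega$, with $\gamma$ depending only on $\delta$.

For $0\le\theta\le\pi$, write $1-\zeta=\rho e^{-i\varphi}$ with $0\le\varphi<\pi/2$. Since $\rho\cos\varphi\ge u$, we have
\begin{equation}\label{angles}
r\sin\theta=\rho\sin\varphi,\qquad2r(1-\cos\theta)=\rho^2\sigma,\qquad\sin^2\varphi\le\sigma .
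\end{equation}

\begin{lem}\label{scalar}
Assume \eqref{sector}, and put $x=W/(W+\lambda)$. With $C$ depending only on $\gamma$,
\begin{gather}
\chi(\lambda)\ge\sigma\big(x^2/4-C\delta x(1-x)\big),\label{e1}\\
|\D\log g_\lambda|\le Cr/\rho,\qquad|\D^2\log g_\lambda|\le Cr\rho^{-2}(x^2+\delta x),\label{e2}\\
|\D^k(\zeta/g_\lambda)|\le Cr\rho^{-k}\,W/(W+\lambda)^2\quad(k=1,2),\label{e3}\\
|\lambda\chi'(\lambda)|\le C\sigma x,\qquad\int_0^\omega|\chi'(\lambda)|\,d\lambda\le C\log(\rho/u).\label{e4}
\end{gather}
\begin{proof}
By symmetry we may assume $0\le\theta\le\pi$. We use the inequality
\begin{equation}\label{small}
\lambda\rho\le W/4+\delta\lambda .
\end{equation}
It is trivial for $\rho\le\delta$. Otherwise it follows from $\rho^\delta\ge\delta^\delta>1/2$ and $\lambda\le1/8$.

By \eqref{angles} and $\varphi\le\frac\pi2\sqrt\sigma$,
\[
\Re\big(\bar\zeta(1-\zeta)^\alpha\big)=\rho^\delta\big[(ru-\rho^2\sigma/2)\cos\delta\varphi-\rho\sin\varphi\sin\delta\varphi\big]\ge ru^\alpha-\sigma W(\rho/2+3\delta).
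\]
Also $W^2-u^{2\alpha}\ge\sigma W^2$. Together with \eqref{small}, this gives
\[
|g_\lambda(\zeta)|^2-g_\lambda(r)^2\ge\sigma W\big(W-\lambda\rho-6\delta\lambda\big)\ge\sigma W(W/2-7\delta\lambda).
\]
Now \eqref{e1} follows from $\log t\ge1-1/t$ and \eqref{sector}.

The first bound in \eqref{e2} follows from $|\D g_\lambda|\le r(\alpha W/\rho+\lambda)$ and $\rho\le2$. Direct differentiation gives
\[
\D^2\log g_\lambda=\frac{\zeta(1-\zeta)^{\alpha-2}}{g_\lambda^2}\Big[\lambda(1-\zeta+\delta\zeta+\delta^2\zeta^2)-\alpha(1-\zeta)^\alpha\Big],\qquad
\D\frac\zeta{g_\lambda}=\frac{\zeta(1+\delta\zeta)(1-\zeta)^\delta}{g_\lambda^2}.
\]
The first identity and \eqref{small} complete \eqref{e2}. The second identity and one more differentiation give \eqref{e3}.

The function $E=\D(\zeta/g_\lambda)$ is real on the real axis. We claim that
\[
|\Im E|\le C\,\frac{\Im\zeta}{\rho^2}\,\frac W{(W+\lambda)^2}.
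\]
If $\Im\zeta\ge\rho/2$, use \eqref{e3} with $k=1$. Otherwise integrate $E'$ along the vertical segment from $\Re\zeta$ to $\zeta$, and use \eqref{e3} with $k=2$. On the circle of radius $r$ we have $\partial_\theta\Re(\zeta/g_\lambda)=-\Im E$ and $\partial_\theta W=\alpha W\Im\zeta/\rho^2$. Integration in $\theta$ gives
\[
|\chi'(\lambda)|=\Big|\Re\frac\zeta{g_\lambda(\zeta)}-\frac r{g_\lambda(r)}\Big|\le C\Big(\frac1{u^\alpha+\lambda}-\frac1{W+\lambda}\Big).
\]
Since $W-u^\alpha\le\sigma W$, both parts of \eqref{e4} follow.
\end{proof}
\end{lem}

\subsection{Positivity of Taylor coefficients}
Let $\lambda_1,\dots,\lambda_m\in[0,\omega]$, with sums $S_1,S_2$ as in Section \ref{s:eig}. Let $\xi$ be a real measurable function with $|\xi|\le4$. Define
\begin{equation}\label{F}
F(\zeta)=\sum_{n\ge0}F_n\zeta^n=\frac{e^{H(\zeta)}}{(1-\zeta)^N\prod_{k=1}^mg_{\lambda_k}(\zeta)},\qquad H(\zeta)=\int_0^\omega\frac{\zeta\,\xi(\lambda)}{g_\lambda(\zeta)}\,d\lambda .
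\end{equation}
The next proof uses the saddle point method in the manner of Hayman \cite{Hayman}, with estimates that are uniform in the eigenvalues.

\begin{lem}\label{saddle}
Assume \eqref{sector}. Suppose that, for some $C_0$ and all $|\zeta|<1$,
\begin{equation}\label{hyp}
\delta S_1(W)\le C_0S_2(W),\qquad\sum_k\chi(\lambda_k)\ge\frac{\sigma S_2(W)}{C_0}-C_0\log\frac\rho u .
\end{equation}
Then there is $N_0$, depending only on $\gamma$ and $C_0$, such that $F_n>0$ for all $n\ge0$ whenever $N\ge N_0$.
\begin{proof}
All constants in this proof depend only on $\gamma$ and $C_0$. In particular, they do not depend on $N$ or $m$. The function $F$ is analytic and has no zeros in the disc, and it is positive on $[0,1)$. Lemma \ref{scalar} gives $|\D^kH|\le Cr\rho^{-k}$ for $k=1,2$, and hence
\begin{equation}\label{der}
|\D\log F|\le Cr(N+m)/\rho,\qquad|\D^2\log F|\le Cr\rho^{-2}\big(N+S_2(W)\big).
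\end{equation}

Let $n\ge1$. The function $\D\log F(r)$ vanishes at $r=0$ and is at least $(N-C)r/u-m$. For large $N$ we can therefore choose $r\in(0,1)$ with $\D\log F(r)=n$. Put
\[
S=S_2(u^\alpha),\qquad Z=r(N+S),\qquad\Phi(y)=\log\frac{F(re^{iuy})}{F(r)}-inuy .
\]
Cauchy's formula reads
\begin{equation}\label{cauchy}
F_n=\frac{uF(r)}{2\pi r^n}\int_{|y|\le\pi/u}e^{\Phi(y)}\,dy .
\end{equation}

\emph{Decay on the circle.} By \eqref{e4}, $\Re H(\zeta)-H(r)=\int\xi\chi'\le C\log(\rho/u)$. We have $S_2(W)\ge S$ and $u^2/\rho^2\le e^{-\sigma}$. Thus \eqref{hyp} gives, for large $N$,
\[
\frac{|F(\zeta)|}{F(r)}\le(u/\rho)^{N-C}e^{-c\sigma S}\le(u/\rho)^2e^{-c\sigma(N+S)}.
\]
For $|\theta|\le\pi$, the identity $\rho^2=u^2+4r\sin^2(\theta/2)$ shows that $c(u^2+\theta^2)\le\rho^2\le u^2+\theta^2$ and $\sigma\ge cr\theta^2/(u^2+\theta^2)$. Therefore
\begin{equation}\label{tail}
|e^{\Phi(y)}|\le\frac C{1+y^2}\exp\Big(-\frac{cZy^2}{1+y^2}\Big),\qquad|y|\le\pi/u .
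\end{equation}

\emph{The saddle point.} For complex $|y|\le1/4$, the point $re^{iuy}$ is within $0.3\,ru$ of $r$. Hence \eqref{der} gives $|\Phi''|\le CZ$ there, and Cauchy's estimate gives $|\Phi'''|\le CZ$ for $|y|\le1/8$. Moreover $\Phi(0)=\Phi'(0)=0$, and $\Phi''(0)$ is real. For large $Z$ and real $|y|\le Z^{-2/5}$ we obtain
\[
\Re\Phi(y)\ge-CZy^2,\qquad|\Im\Phi(y)|\le CZ^{-1/5}.
\]
This range contributes at least $cZ^{-1/2}$ to the real part of the integral in \eqref{cauchy}. By \eqref{tail}, the rest has modulus at most $C\exp(-cZ^{1/5})$. So $F_n>0$ whenever $Z$ is at least a constant $Z_0$.

If $r\ge1/2$, then $Z\ge N/2$. If $r<1/2$, then $S\ge cm$, and \eqref{der} gives $n\le CZ$. Thus there is $n_0$, independent of $N$, such that $F_n>0$ for all $n\ge n_0$ and all large $N$.

\emph{The first coefficients.} Write $\log F=\sum_{k\ge1}b_k\zeta^k$. By \eqref{der} on $|\zeta|=1/2$, we have $|b_k|\le C2^k(N+m)$. Also
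\[
b_1=N+\sum_k(\alpha-\lambda_k)+\int_0^\omega\xi\ge(N+m)/2 .
\]
For $1\le n<n_0$ it follows that $F_n=b_1^n/n!+O((N+m)^{n-1})$, which is positive for large $N$. Finally, $F_0=1$.
\end{proof}
\end{lem}

\subsection{The maximum principle}
\begin{proof}[Proof of Theorem \ref{oned}]
Fix $i\le j$ and put $m=j-i+1$. We may assume $m\le s+1$, since otherwise $q_s(A)_{ij}=0$. Let $B=-\omega A/4$, and obtain $B'$ from $B$ by removing the rows and columns $i,\dots,j$. Let $L$ be the path matrix on the sites $i,\dots,j$ with conductances $\omega a_k/4$, and let $\lambda_k$ be its eigenvalues. The spectra of $B$, $B'$ and $L$ lie in $[0,\omega]$. Cramer's rule gives
\[
\big((w+B)^{-1}\big)_{ij}=b\,\frac{\det(w+B')}{\det(w+B)},\qquad b=\prod_{k=i}^{j-1}\frac{\omega a_k}4>0 .
\]
The matrices $B$ and $B'\oplus L$ differ only in the rows and columns $i-1,i,j,j+1$. The difference $\xi$ of their eigenvalue counting functions thus satisfies $|\xi|\le4$, and
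\[
\frac{\det(w+B')\det(w+L)}{\det(w+B)}=\exp\int_0^\omega\frac{\xi(\lambda)}{w+\lambda}\,d\lambda .
\]
Insert $w=(1-\zeta)^\alpha/\zeta$ with $\zeta$ small. By \eqref{gen} and \eqref{F},
\[
\sum_{n\ge0}q_n(A)_{ij}\,\zeta^n=b\,\zeta^{m-1}F(\zeta).
\]
By Lemma \ref{saddle}, it remains to verify \eqref{hyp}.

\emph{(a)} Theorem \ref{trace} and $m\le s+1$ give $\delta S_1\le Cc_0S_2$. If $c_0$ is small, summing \eqref{e1} gives $\sum\chi(\lambda_k)\ge\sigma S_2(W)/8$. Both $\gamma$ and $C_0$ are absolute, and so is $N_0$.

\emph{(b)} Constants may now depend on $\delta$, and we take $\kappa\le2$. The first part of \eqref{hyp} again follows from Theorem \ref{trace}. For the second part, we first show that a sufficiently small $\omega=\omega(\delta)$ gives
\begin{equation}\label{mean}
J:=\int_0^1\chi\big(\omega\sin^2(\pi t/2)\big)\,dt\ge c\,\sigma\sqrt W .
\end{equation}

Assume $0\le\theta\le\pi$ and $\rho\le\rho_0$, where $\rho_0\le1/2$ is small and depends only on $\delta$. Put $w_0=u^\alpha/r$, $\phi=\arcsin\sqrt\sigma$ and $\beta=\alpha/2<1$. By \eqref{angles}, $\varphi\le\phi$ and $\theta\le\pi\rho_0\phi$. Hence
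\[
\Re\sqrt w-\sqrt{w_0}\ge\sqrt{W/r}\,\Big[\cos\big((\beta+\pi\rho_0/2)\phi\big)-(\cos\phi)^\beta\Big].
\]
On $[0,\pi/2]$ we have
\[
(\cos\phi)^\beta\le1-\beta+\beta\cos\phi\le\cos\beta\phi-c\phi^2,
\]
where the second inequality follows by integrating $\sin\phi-\sin\beta\phi\ge c\phi$. For small $\rho_0$ we conclude that $\Re\sqrt w-\sqrt{w_0}\ge c\sigma\sqrt W$. The mean of $\log|2\cosh z-2\cos t|$ over $t\in[0,\pi]$ is $|\Re z|$, so
\[
J=2\Re\arsinh\sqrt{w/\omega}-2\arsinh\sqrt{w_0/\omega}.
\]
Since $\Re\arsinh z\ge\arsinh\Re z$ for $\Re z>0$, and $|w|\le1$, this proves \eqref{mean} for $\rho\le\rho_0$ and any fixed small $\omega$. Now fix $\omega$ so small that \eqref{e1} gives $\chi(\lambda)\ge\sigma/8$ for all $\rho\ge\rho_0$ and $\lambda\le\omega$. Then \eqref{mean} holds in the whole disc.

If all $a_k=1$, the eigenvalues of $L$ are $\lambda_k^0=\omega\sin^2((k-1)\pi/(2m))$. In general, the min-max principle gives $\lambda_k^0/\kappa\le\lambda_k\le\lambda_k^0$. In particular, $S_1(W)\le1+Cm\sqrt W$. The Riemann sum $\sum\chi(\lambda_k^0)$ differs from $mJ$ by at most the total variation of $\chi$. By \eqref{e4} and \eqref{mean},
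\[
\sum_k\chi(\lambda_k)\ge c\sigma\big(S_1(W)-1\big)-C\log(\rho/u)-C\sigma S_1(W)\log\kappa .
\]
Finally, $S_1\ge S_2$ and $\sigma\le2\log(\rho/u)$. So \eqref{hyp} holds when $\kappa$ is close enough to $1$.
\end{proof}

Each entry of $q_s(A)$ on $\Z$ is an entry for a sufficiently long finite path. When $\kappa=\infty$, vanishing conductances are handled by continuity. Theorem \ref{oned} and \eqref{step} therefore prove the lower bound in Theorem \ref{main}(i), and Theorem \ref{main}(iii).

\section{Explicit methods for the heat equation in any dimension}\label{s:multi}

In this section $d$ and $\kappa<\infty$ are fixed, and all constants may depend on them. For $A\in\cA_d(\kappa)$, the Euler step $P=I+A/(4d)$ is symmetric and stochastic, with spectrum in $[0,1]$. In place of determinant formulas we use the following case of Delmotte's Gaussian estimates.

\begin{thm}[\cite{Delmotte}]\label{gauss}
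There is $C_1=C_1(d,\kappa)$ such that, for $n\ge1$ and $|x-y|\le n$,
\[
C_1^{-1}n^{-d/2}e^{-C_1|x-y|^2/n}\le P^n(x,y)\le C_1n^{-d/2}e^{-|x-y|^2/(C_1n)}.
\]
\end{thm}

Fix an integer $K\ge\max\{4,2C_1^2\}$ with $4e^{1-K}\le(K+1)^{-d-1}$. Theorem \ref{gauss} gives a constant $C_2\ge1$ such that
\begin{equation}\label{harn}
e^{|x-y|/\sqrt n}P^n(x,y)\le C_2P^{Kn}(x,y)\qquad\text{for all }n\ge1\text{ and all }x,y .
\end{equation}
For a small $\eta>0$ and a large integer $t_0$, define
\begin{equation}\label{tele}
Q_0=P^{t_0},\qquad Q_{j+1}=\Pi(Q_j),\qquad\Pi(z)=(1+\eta)z^K-\eta z .
\end{equation}
Put $\Lambda=\Pi'(1)=K+\eta(K-1)$ and $t_j=\Lambda^jt_0$. We always take $\eta\le e^{1-K}$, so that $\Lambda\le K+1$. Recursive extrapolation of this kind is the idea of the telescopic projective methods of Gear and Kevrekidis \cite{GK}. We show that one fixed $\eta$ keeps every level nonnegative.

\begin{lem}\label{close}
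Let $\epsilon>0$. If $\eta$ is small enough and $t_0$ is large enough, independently of $A$, then
\[
|Q_j^k(x,y)-P^{k\lfloor t_j\rfloor}(x,y)|\le\epsilon\,t_j^{-d/2}\qquad\text{for all }j\ge0,\ 1\le k\le K^2\text{ and }x,y .
\]
\begin{proof}
Write $Q_j=f_j(I-P)$. For $0\le\lambda<1$, put $v_0=-t_0\log(1-\lambda)$ and $b=\Lambda^jv_0\ge t_j\lambda$. Then $f_j(\lambda)$ is the $j$-th iterate of $\Pi$ at $e^{-v_0}$.

Fix $V\ge1$. For $0\le v\le2V$ and small $\eta$,
\begin{equation}\label{one}
\Pi(e^{-v})=e^{-Kv}\big(1-\eta(e^{(K-1)v}-1)\big)=e^{-v'},\qquad\Lambda v\le v'\le\Lambda v(1+C_V\eta v).
\end{equation}
If $b\le V$, induction gives $f_i(\lambda)=e^{-v_i}$ with $\Lambda^iv_0\le v_i\le\Lambda^iv_0e^{C_V\eta V}\le2\Lambda^iv_0$ for $i\le j$. Here we use $\sum_{i<j}2\Lambda^iv_0\le b$. Thus $f_j(\lambda)-e^{-b}=O_V(\eta)$, uniformly in $j$.

For $|z|\le1/e$, the choice of $K$ gives $|\Pi(z)|\le\Lambda^{-d-1}|z|$. With \eqref{one}, this shows $|f_j|\le1$. Suppose $b\ge1$, and let $i$ be the first index with $\Lambda^iv_0\ge1$. Then $|f_i(\lambda)|\le1/e$. If $i\ge1$, it follows that $|f_j(\lambda)|\le(\Lambda/b)^{d+1}$. If $i=0$, then $|f_j(\lambda)|\le e^{-v_0}(v_0/b)^{d+1}$. In both cases $|f_j(\lambda)|\le Cb^{-d-1}$, with $C$ independent of $V$.

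Moreover, $|(1-\lambda)^{\lfloor t_j\rfloor}-e^{-b}|\le be^{-b/2}/t_0$ for $t_0\ge2$. Given $\epsilon'>0$, choose $V$ large, then $\eta$ small and $t_0$ large. We obtain
\[
|f_j(\lambda)^k-(1-\lambda)^{k\lfloor t_j\rfloor}|\le\epsilon'(1+t_j\lambda)^{-d},\qquad0\le\lambda\le1,\quad k\le K^2 .
\]
Let $\nu_x$ be the spectral measure of $I-P$ at $x$. The upper bound for $P^n(x,x)$ with $n=\lfloor1/\lambda\rfloor$ gives $\nu_x([0,\lambda])\le C\lambda^{d/2}$. By the spectral theorem and the Cauchy--Schwarz inequality, the difference of the entries is at most
\[
\epsilon'\sup_x\int(1+t_j\lambda)^{-d}\,d\nu_x(\lambda)\le C\epsilon't_j^{-d/2}.\qedhere
\]
\end{proof}
\end{lem}

\begin{thm}\label{multi}
There are $\eta>0$ and $t_0$, depending only on $d$ and $\kappa$, such that $Q_j\ge0$ for all $j$ and all $A\in\cA_d(\kappa)$.
\begin{proof}
We prove by induction that
\begin{equation}\label{ind}
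Q_j\ge0,\qquad e^{|x-y|/\sqrt{t_j}}Q_j(x,y)\le4C_2\,Q_j^K(x,y).
\end{equation}
For $j=0$ this follows from \eqref{harn}. Assume it for $Q=Q_j$ and $t=t_j$. We claim that $Q^K$ satisfies the corresponding inequality with half the constant:
\begin{equation}\label{better}
e^{|x-y|/\sqrt{Kt}}Q^K(x,y)\le2C_2\,Q^{K^2}(x,y).
\end{equation}
Multiplying $K$ copies of \eqref{ind} and using the triangle inequality gives
\[
e^{|x-y|/\sqrt t}Q^K(x,y)\le(4C_2)^KQ^{K^2}(x,y).
\]
As $K\ge4$, this proves \eqref{better} for $|x-y|\ge R\sqrt t$, where $R=2K\log(4C_2)$.

Now let $|x-y|<R\sqrt t$ and $n=\lfloor t\rfloor$. Take $t_0\ge R^2$, so that $|x-y|\le Kn$. By Theorem \ref{gauss}, both $P^{Kn}(x,y)$ and $P^{K^2n}(x,y)$ are at least $c_1t^{-d/2}$, where $c_1$ does not depend on $j$, $\eta$ or $t_0$. Lemma \ref{close} with $\epsilon=c_1/3$ gives
\[
Q^K(x,y)\le\tfrac43P^{Kn}(x,y),\qquad Q^{K^2}(x,y)\ge\tfrac23P^{K^2n}(x,y).
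\]
Then \eqref{better} follows from \eqref{harn} at time $Kn$.

By \eqref{ind}, $0\le Q\le4C_2Q^K$. Hence
\[
(1-4C_2\eta)Q^K\le Q_{j+1}\le(1+\eta)Q^K .
\]
Take $\eta$ so small that also $4C_2\eta<1$ and $(1+\eta)(1-4C_2\eta)^{-K}\le2$. Since $t_{j+1}\ge Kt$, inequality \eqref{better} gives \eqref{ind} for $j+1$. None of the conditions on $\eta$ and $t_0$ depends on $j$.
\end{proof}
\end{thm}

As a polynomial in $A$, the matrix $Q_j$ has degree $K^jt_0$ and mesh ratio $\Lambda^jt_0/(4d)$. For $s\ge t_0$ take the largest $j$ with $K^jt_0\le s$, and for smaller $s$ use Euler steps. This gives the lower bound in Theorem \ref{main}(ii) with exponent $\log\Lambda/\log K>1$, and completes the proof of Theorem \ref{main}.

\section{Conclusion}\label{s:end}
Under the maximum principle, the quadratic step size available for the Toeplitz matrix $T$ is lost on every class $\cA_d(\kappa)$ with $\kappa>1$. A power-law gain over Euler steps remains for bounded contrast. Without a contrast bound, the gain is a factor $\exp(\Theta(\sqrt{\log s}))$ in one dimension and at most a constant factor in higher dimensions.

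These results concern growth in $s$. The constants have not been optimized, and we do not claim that \eqref{gen} or \eqref{tele} is competitive for small $s$. We have not determined the exact exponent for a given $\kappa>1$, or its rate of decay to $1$ when $d\ge2$. Methods with nonlinear limiters, and banded approximations that are not polynomials in $A$, are not subject to the upper bounds.

\begin{thebibliography}{99}
\bibitem{BC} C. Bolley and M. Crouzeix, Conservation de la positivit\'e lors de la discr\'etisation des probl\`emes d'\'evolution paraboliques, RAIRO Anal. Num\'er. 12 (1978), 237--245.
\bibitem{Delmotte} T. Delmotte, Parabolic Harnack inequality and estimates of Markov chains on graphs, Rev. Mat. Iberoamericana 15 (1999), 181--232.
\bibitem{GK} C. W. Gear and I. G. Kevrekidis, Telescopic projective methods for parabolic differential equations, J. Comput. Phys. 187 (2003), 95--109.
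\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.
\bibitem{Hayman} W. K. Hayman, A generalisation of Stirling's formula, J. Reine Angew. Math. 196 (1956), 67--95.
\bibitem{HL} M. Hochbruck and C. Lubich, On Krylov subspace approximations to the matrix exponential operator, SIAM J. Numer. Anal. 34 (1997), 1911--1925.
\bibitem{Kingman} J. F. C. Kingman, A convexity property of positive matrices, Quart. J. Math. 12 (1961), 283--284.
\bibitem{Kr} J. F. B. M. Kraaijevanger, Absolute monotonicity of polynomials occurring in the numerical solution of initial value problems, Numer. Math. 48 (1986), 303--322.
\bibitem{Lubich} C. Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17 (1986), 704--719.
\bibitem{MBA} C. D. Meyer, D. S. Balsara and T. D. Aslam, A stabilized Runge--Kutta--Legendre method for explicit super-time-stepping of parabolic and mixed equations, J. Comput. Phys. 257 (2014), 594--626.
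\bibitem{OS} S. O'Sullivan, Runge--Kutta--Gegenbauer explicit methods for advection-diffusion problems, arXiv:1712.03971.
\bibitem{SW} W. R. Schneider and W. Wyss, Fractional diffusion and wave equations, J. Math. Phys. 30 (1989), 134--144.
\bibitem{SSMA} T. Skaras, T. Saxton, C. Meyer and T. D. Aslam, Super-time-stepping schemes for parabolic equations with boundary conditions, J. Comput. Phys. 425 (2021), 109879.
\bibitem{Spijker} M. N. Spijker, Contractivity in the numerical solution of initial value problems, Numer. Math. 42 (1983), 271--290.
\bibitem{SM} G. Strang and S. MacNamara, Functions of difference matrices are Toeplitz plus Hankel, SIAM Rev. 56 (2014), 525--546.
\bibitem{TAB1} Z. Tan, T. D. Aslam and A. L. Bertozzi, Explicit monotone stable super-time-stepping methods for finite time singularities, arXiv:2507.17062.
\bibitem{TAB2} Z. Tan, T. D. Aslam and A. L. Bertozzi, Fully explicit stabilized Runge--Kutta methods for Allen--Cahn and Cahn--Hilliard dynamics, arXiv:2611.16238.
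\bibitem{TH} M. Tatari and M. Hamadi, Computing exponential of tridiagonal Toeplitz matrices with applications to numerical solution of the heat equation, arXiv:2011.02295.
\bibitem{Verwer} J. G. Verwer, Explicit Runge--Kutta methods for parabolic partial differential equations, Appl. Numer. Math. 22 (1996), 359--379.
\end{thebibliography}

\end{document}
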